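# A Direct Proof of the Global Optimality Condition for Piecewise-Convex Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F=\min\{f_1,\dots,f_m\}$ with each $f_j:\mathbb R^n\to\mathbb R$ convex, and let $D\subset\mathbb R^n$ be nonempty, compact and convex. Tsevendorj gave a sufficient condition for $z\in D$ to maximize $F$ over $D$. It asks that some piece active at $z$ take a value below $F(z)$, and that it have a suitable subgradient at every point where it equals $F(z)$. This note has two aims:

1. to prove his theorem in four sentences, with no auxiliary lemma, from the intermediate value theorem and one line of algebra;
2. to show that this analytic step cannot be avoided: over an ordered field, the theorem is equivalent to the intermediate value property for convex functions of one variable.

The proof keeps Tsevendorj's segment construction and removes the reduction to convex maximization. We also prove the converse, assuming that an active piece takes a value below $F(z)$.

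**Key-words:** piecewise convex function, global optimality condition, subdifferential, normal cone, intermediate value theorem

## 1. INTRODUCTION

Our first aim is a direct proof of the main theorem of [Tse00], a global optimality condition for maximizing a minimum of finitely many convex functions. Our second aim is to identify how much analysis this theorem requires. For later work on the problem, see [Tse01, FT11, TF16].

The proof in [Tse00] has two stages. A theorem on convex maximization is proved first, by intersecting a segment with a level set. That theorem is applied to the closed convex hull of a subdomain, and the conclusion is carried back to the original problem through an auxiliary minimum function and a lemma with two cases. The converse uses two more lemmas, one of them based on Carathéodory's theorem.

The segment idea is Tsevendorj's, and we keep it. The simplification is to draw the segment directly to a point that improves the piecewise convex objective. Such a point lies in the subdomain and above the level of the chosen piece at the same time, so there is nothing to reduce and nothing to carry back. We know of no shorter proof. Our detailed comparison is with [Tse00]; we have not had access to the full texts of [Tse01, FT11, TF16].

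Section 2 recalls the convex case and fixes notation. Section 3 contains the proof. Section 4, which the proof does not need, shows that its one analytic step is unavoidable.

## 2. CONVEX MAXIMIZATION PROBLEM

For a convex function $f:\mathbb R^n\to\mathbb R$ and a nonempty compact convex set $D$, consider

$$\text{maximize } f(x)\quad\text{subject to } x\in D. \tag{CMP}$$

As in [Tse00], for any $A\subset\mathbb R^n$ and any $y\in\mathbb R^n$, whether or not $y\in A$, write

$$
\begin{aligned}
\partial f(y)&=\{y^*\mid \langle y^*,x-y\rangle\le f(x)-f(y)\ \text{ for all }x\in\mathbb R^n\},\\
N(A,y)&=\{y^*\mid \langle y^*,x-y\rangle\le 0\ \text{ for all }x\in A\}.
\end{aligned}
$$

In particular $N(\emptyset,y)=\mathbb R^n$.

Suppose that $z\in D$ does not minimize $f$ over $\mathbb R^n$. Strekalovsky [Str87, Str98] characterized global optimality of $z$ by

$$\partial f(y)\subset N(D,y)\quad\text{whenever } f(y)=f(z). \tag{SgNS}$$

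Hiriart-Urruty and Ledyaev [HL96] gave a version that tests only feasible $y$, assuming $\inf_D f<f(z)$. Tsevendorj showed that one subgradient at each point of the level set is enough.

**Theorem 2.1** ([Tse98], [Tse00, Theorem 2.1]). *Let $z\in D$, and assume that $f(v)<f(z)$ for some $v\in\mathbb R^n$. Then $z$ solves (CMP) if and only if*

$$\partial f(y)\cap N(D,y)\ne\emptyset\quad\text{whenever } f(y)=f(z). \tag{gNS}$$

We do not use any of these results. Theorem 2.1 will follow as the one-piece case of section 3. Only two textbook facts are needed.

- *A convex function $g:\mathbb R\to\mathbb R$ with $g(0)<c<g(1)$ takes the value $c$ in $]0,1[$.* Indeed, its difference quotients on $[0,1]$ lie between $g(0)-g(-1)$ and $g(2)-g(1)$. So it is continuous there, and the intermediate value theorem applies.
- *A convex function $f:\mathbb R^n\to\mathbb R$ has a subgradient at every point* [Roc70, Theorem 23.4]. This is used only for necessity.

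## 3. PIECEWISE CONVEX MAXIMIZATION PROBLEM

Let $f_j:\mathbb R^n\to\mathbb R$ be convex for $j\in M=\{1,\dots,m\}$, and let $D$ be as above. The problem is now

$$\text{maximize } F(x)=\min_{j\in M}f_j(x)\quad\text{subject to } x\in D. \tag{PCMP}$$

Write $clco(A)$ for the closed convex hull of $A$. For $z\in D$ and $k\in M$, put

$$
\begin{aligned}
I(z)&=\{j\in M\mid f_j(z)=F(z)\},\\
D_k(z)&=\{x\in D\mid f_j(x)>F(z)\ \text{ for all } j\ne k\}.
\end{aligned}
$$

We begin with necessity. The proof of the main theorem does not depend on it.

**PROPOSITION 3.1.** *If $z$ is a global maximum of (PCMP), $k\in I(z)$ and $f_k(y)=F(z)$, then*

$$\emptyset\ne\partial f_k(y)\subset N(clco(D_k(z)),y). \tag{gN}$$

*Proof.* The set $\partial f_k(y)$ is nonempty; let $y^*$ belong to it. Each $x\in D_k(z)$ satisfies $f_k(x)\le F(z)$, since otherwise $F(x)>F(z)$. Hence $\langle y^*,x-y\rangle\le f_k(x)-f_k(y)\le0$. The set $\{x\mid\langle y^*,x-y\rangle\le0\}$ is closed and convex, so it contains $clco(D_k(z))$. ■

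Here is the main theorem, with its original hypotheses and conclusion.

**THEOREM 3.1** ([Tse00, Theorem 3.1]). *A point $z\in D$ is a global maximum of (PCMP) if, for some $k\in I(z)$ and some $v\in\mathbb R^n$,*

$$
\begin{cases}
f_k(v)<f_k(z),\\
\partial f_k(y)\cap N(clco(D_k(z)),y)\ne\emptyset\quad\text{whenever } f_k(y)=F(z).
\end{cases}
\tag{gS}
$$

*Proof.* Suppose that $F(u)>F(z)$ for some $u\in D$. Every piece then exceeds $F(z)$ at $u$, so $u\in D_k(z)$ and $f_k(v)<F(z)<f_k(u)$. By the intermediate value theorem, $f_k(y)=F(z)$ at some $y=(1-t)v+tu$ with $0<t<1$. The vector $y^*$ that (gS) provides at $y$ gives the contradiction

$$
0=(1-t)\underbrace{\langle y^*,v-y\rangle}_{\le\, f_k(v)-f_k(y)\,<\,0}+\;t\underbrace{\langle y^*,u-y\rangle}_{\le\,0}<0.\qquad\blacksquare
$$

**Corollary 3.1.** *Let $z\in D$ and $k\in I(z)$, and assume that $f_k(v)<F(z)$ for some $v\in\mathbb R^n$. Then $z$ is a global maximum of (PCMP) if and only if the second line of (gS) holds for this $k$.*

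*Proof.* Combine Proposition 3.1 and Theorem 3.1. ■

For $m=1$ we have $clco(D_1(z))=D$, and the corollary is Theorem 2.1.

**Remark.**

- The proof of Theorem 3.1 uses no property of $D$ or of the pieces $f_j$ with $j\ne k$. They may be an arbitrary set and arbitrary real functions.
- The proof uses only $y^*\in\partial f_k(y)\cap N(D_k(z),y)$, so the closed convex hull plays no role. It is also unnecessary to check whether $D_k(z)$ is empty, or whether its hull contains $z$.
- Only points $y$ between $v$ and a point of $D_k(z)$ are tested. If $D$ is convex and $v\in D$, it therefore suffices to check (gS) at feasible $y$, as in [HL96] for the convex case.

The next two examples explain the form of the converse and of its proof.

**EXAMPLE 3.1.** Take $n=m=1$, $D=[0,1]$ and $z=0$. For $f_1(x)=x^2$, the second line of (gS) holds with $y=y^*=0$, but $z$ is not a maximum. So $v$ cannot be omitted. For $f_1\equiv0$, the point $z$ is a maximum, but no $v$ exists. The equivalences asserted in [Tse00] must therefore be read with the existence of $v$ as a standing assumption, as in Corollary 3.1.

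**EXAMPLE 3.2.** For the converse, [Tse00, Lemma 3.2] asserts that for every $c\in\mathbb R^n$ and $u\in clco(D_k(z))$ there is $w\in D_k(z)$ with $\langle c,u\rangle\le\langle c,w\rangle$. This can fail, because $D_k(z)$ need not be closed. Take $f_1(x)=f_2(x)=x$, $D=[0,1]$ and $z=0$. Then $D_1(z)=\,]0,1]$, and no such $w$ exists for $u=0$ and $c=-1$. Proposition 3.1 does not need this lemma.

## 4. AN APPLICATION TO ORDERED FIELDS

Apart from finding $y$, the proof of Theorem 3.1 is valid over any ordered field $K$. We now show that the theorem in turn implies the existence of such intermediate points. The question is in the spirit of Propp's *real analysis in reverse* [Pro13].

Define convexity, $\partial f$, $N$, $I(z)$ and $D_k(z)$ over $K$ by the same formulas, and read (gS) with $D_k(z)$ in place of its closed convex hull. Over $\mathbb R$ this changes nothing, since the two sets lie in the same closed half-spaces.

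**PROPOSITION 4.1.** *For an ordered field $K$, the following are equivalent:*

1. *(gS) implies global optimality, for all $n,m$, all $D\subset K^n$ and all convex pieces $f_j:K^n\to K$;*
2. *(gS) implies global optimality when $n=m=1$ and $D=[0,1]$;*
3. *every convex $g:K\to K$ with $g(0)<0<g(1)$ has a zero in $]0,1[$.*

*Proof.* $(3\Rightarrow1)$ Repeat the proof of Theorem 3.1, obtaining $t$ as a zero of $g(t)=f_k((1-t)v+tu)-F(z)$.

$(1\Rightarrow2)$ This is a special case.

$(2\Rightarrow3)$ Suppose that $g$ is convex, $g(0)<0<g(1)$, and $g$ has no zero in $]0,1[$. Consider the convex function $f(x)=\max\{g(x),-x\}$ and the point $z=0$, where $f(z)=0$. For

$$v=\frac{-g(0)}{2(g(1)-g(0))}\in\,]0,1[,$$

convexity gives $g(v)\le g(0)/2<0$. Hence $f(v)<f(z)$.

Next, $0$ is the only zero of $f$. For $x<0$ we have $f(x)\ge-x>0$. For $0<x<1$, neither $g(x)$ nor $-x$ vanishes. For $x\ge1$, convexity gives $0<g(1)\le(1-1/x)g(0)+g(x)/x$, so $g(x)>0$.

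Since $-1\in\partial f(0)\cap N([0,1],0)$, condition (gS) holds at $z$. Yet $f(1)=g(1)>f(z)$, contrary to statement 2. ■

For instance, $g(x)=2x^2-1$ shows that Theorem 3.1 fails over $\mathbb Q$. The theorem therefore has no proof from the definitions and the ordered field axioms alone.

## 5. CONCLUDING REMARKS

The proof of Theorem 3.1 uses each of the following once:

1. the definition of $F$ as a minimum;
2. the intermediate value theorem on a segment;
3. the subgradient inequality, at $v$;
4. the normal cone inequality, at $u$.

Items 1, 3 and 4 are definitions appearing in the statement. By Proposition 4.1, item 2, restricted to convex functions, is equivalent to the theorem over any ordered field. The separate convex maximization theorem and the three lemmas of [Tse00, section 3] are not needed, either for the theorem or for the converse in Corollary 3.1.
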